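# A Power Law for Personalized PageRank on Koopman Observables

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) on the row-normalized Extended Dynamic Mode Decomposition (EDMD) matrix was recently proposed for extracting a small Koopman dictionary from a large one. We ask how much PPR mass the best $N$ observables miss when the initial dictionary grows without bound. For generic smooth maps of the $d$-torus and the Fourier dictionary, we determine the exact exponent. At high frequency, the Markov chain on observables converges to a Markov product of Jacobians whose law is explicit in the second derivatives of the map. The missed mass is $N^{-\kappa/d+o(1)}$, where $\kappa$ solves a spectral equation for this limit. Near-linear sample size recovers the limiting scores at the optimal polynomial rate, and for analytic circle maps one sample per observable suffices. On the circle, we also find the sharp discount threshold below which the missed mass controls the true multi-step leakage. This threshold is always smaller than the damping factor.

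## 1 Introduction

The Koopman operator $\mathcal Kf=f\circ F$ describes a nonlinear map $F$ by its linear action on observables. EDMD [2] estimates this action on a dictionary of $\tilde N$ observables from $M$ samples. Hong, Li, Colbrook and Lyu [1] turn the moduli of the estimated coefficients into a Markov chain on observables, and keep the $N$ observables with the largest PPR scores. They prove that this detects a nearly invariant sub-dictionary when its leakage is small relative to a score gap.

**The compression problem.** A typical map offers no such sub-dictionary, and the user must choose where to cut the ranking. This leads to our question: *as the initial dictionary grows, what does the chain on observables become, and how many observables are needed to retain all but $\varepsilon$ of the PPR mass?* For an analytic map, each row of the chain has exponential tails, so one might expect a power of $\log(1/\varepsilon)$. We show that the answer is $\varepsilon^{-d/\kappa+o(1)}$ under a generic hypothesis, as soon as some product of Jacobians has an expanding eigenvalue.

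**Our approach.** Each matrix entry is an oscillatory integral with several stationary points. Taking its modulus retains the interference between these points. We average this interference along a row to obtain a scale-invariant limiting chain, and then transfer its growth rates to PPR using sub- and supersolutions.

**Contributions.**

1. **The limiting chain.** We identify the high-frequency limit of the chain and the leading term of its normalizing sums in every dimension (Theorem 2).
2. **An exact power law.** We determine the decay exponents of the missed mass and the ranked scores, and characterize when they are finite (Theorem 3).
3. **Finite-sample guarantees.** Order $\tilde N\log\tilde N$ samples give the optimal error exponent. For analytic circle maps, $M=\tilde N$ suffices (Theorem 4).
4. **A sharp leakage threshold.** On the circle, we locate the selected observables and find the critical discount for their multi-step leakage (Theorem 5).

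### 1.1 Related work

**Koopman approximation.** The chain, the selection rule, and the perturbation inequalities used in Appendix A.3 come from [1]. The guarantees there cover general dictionaries but deteriorate as $\tilde N$ grows; Section 3 makes the comparison. Spectral convergence of Fourier EDMD for expanding circle maps is studied in [3, 4]. Stability of least squares with order $\tilde N\log\tilde N$ samples is known [5], and Fassler et al. [6] use least-squares theory to obtain superpolynomial EDMD rates for fixed observables. PPR depends on all rows of the matrix, and its rate turns out to be polynomial.

**Fourier coefficients of powers.** For nonlinear analytic circle maps, Kahane [7] showed that the Fourier coefficients of $e^{2\pi\mathrm ikF}$ have $\ell^1$ norm of order $\sqrt k$. Girard [8] found the constant for a Blaschke factor. Baishanski and Hlavacek [9] found it for a class of odd phases with two stationary points, by combining stationary phase with equidistribution. Theorem 2 follows their strategy, but allows any dimension and any number of stationary points, without symmetry. Related phase averaging appears in [10]. Transport of frequencies by $DF^{\mathsf T}$ is standard in microlocal analysis [11].

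**Power laws.** Tail exponents defined by spectral equations for matrix products go back to Kesten [12]. Exponential growth stopped at a memoryless time is another known source of power laws [13]. PageRank power laws have been derived from in-degree distributions [14] and observed numerically on Ulam networks of state-space cells [15]. We know of no earlier tail law for the chain on observables.

## 2 Algorithm

**The Koopman matrix.** Let $F:\mathbb T^d\to\mathbb T^d$ be smooth, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We use the same letter for a lift. Put
$$L=\max_x\|DF(x)\|,\qquad B=2\max(1,L).$$
Write $e(t)=e^{2\pi\mathrm it}$, $\psi_k(x)=e(k\cdot x)$, and $\hat k=k/|k|$. The coefficient of $\psi_j$ in $\mathcal K\psi_k$ is
$$K(k,j)=\int_{\mathbb T^d}e\big(k\cdot F(x)-j\cdot x\big)\,dx,\qquad\text{and}\qquad\sum_j|K(k,j)|^2=1\tag{1}$$
by Parseval's identity.

**EDMD and PPR.** Fix a damping factor $\alpha\in(0,1)$ and a finitely supported probability vector $s\ne\delta_0$ on $\mathbb Z^d$. The initial dictionary is indexed by $\Lambda_n=\{k\in\mathbb Z^d:|k|\le n\}\supset\operatorname{supp}s$, and has size $\tilde N\asymp n^d$. Given samples $x^{(1)},\dots,x^{(M)}$, the selection rule of [1] is as follows.

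1. For each $k\in\Lambda_n$, fit $\psi_k\circ F$ on the samples by least squares in the dictionary. Call the coefficients $K_{n,M}(k,j)$.
2. Normalize the rows of $|K_{n,M}|$ to obtain a stochastic matrix $P_{n,M}$.
3. Keep the $N$ largest entries of the row vector $\pi_{n,M}=(1-\alpha)s(I-\alpha P_{n,M})^{-1}$.

**The infinite dictionary.** Define
$$r(k)=\sum_j|K(k,j)|\ge1,\qquad P(k,j)=\frac{|K(k,j)|}{r(k)},\qquad\pi=(1-\alpha)\sum_{t\ge0}\alpha^tsP^t.$$
Then
$$\pi=(1-\alpha)s+\alpha\pi P.\tag{2}$$
Theorem 4 will show that $\pi$ is the limit of the computed scores. Let $\pi_{(N)}$ be its $N$th largest entry, and let $S_N$ index its $N$ largest entries, with ties broken arbitrarily. We study
$$\tau(N)=1-\pi(S_N),\qquad T(R)=\sum_{|j|>R}\pi(j).$$

## 3 Theoretical results

We first describe the limiting chain, then state the power law and its consequences. All proofs are in Appendix A.

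### 3.1 The chain at high frequency

For a unit vector $\omega$, let
$$g_\omega(x)=DF(x)^{\mathsf T}\omega,\qquad H_\omega(x)=Dg_\omega(x).$$
These are the gradient and Hessian of $\omega\cdot F$. A regular value $\xi$ of $g_\omega$ has finitely many preimages $x_1,\dots,x_m$, possibly none.

**Assumption 1.**

- **(a) Curvature.** For every $\omega$, the set where $\det H_\omega\ne0$ is dense.
- **(b) Nonresonance.** For every $\omega$ and almost every regular value $\xi$, we have $\sum_\ell\nu_\ell H_\omega(x_\ell)^{-1}\ne0$ for all nonzero $\nu\in\mathbb Z^m$ with $\sum_\ell\nu_\ell=0$.
- **(c) Reachability.** Every index is reachable from the seeds, that is, $\pi(j)>0$ for all $j$.

**Proposition 1.** *For every $d$ and $s$, Assumption 1 holds on a residual subset of $C^\infty(\mathbb T^d,\mathbb T^d)$.*

Let $Z_1,Z_2,\dots$ be independent and uniform on the complex unit circle. At regular values set
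$$w(\omega,\xi)=\mathbb E\Big|\sum_{\ell=1}^m\frac{Z_\ell}{|\det H_\omega(x_\ell)|^{1/2}}\Big|,$$
and at critical values set $w=0$. Thus $w$ is the mean distance reached by a planar random walk with one step per stationary point. Put
$$W(\omega)=\int w(\omega,\xi)\,d\xi,\qquad Q(\omega,\xi)=w(\omega,\xi)/W(\omega).$$

**Theorem 2 (High-frequency limit).** *Under Assumption 1(a,b), $W$ is continuous and positive. For every continuous $\varphi$ of polynomial growth, as $|k|\to\infty$,*
$$r(k)=\big(W(\hat k)+o(1)\big)|k|^{d/2},\qquad\sum_jP(k,j)\,\varphi\Big(\frac j{|k|}\Big)=\int\varphi(\xi)Q(\hat k,\xi)\,d\xi+o(1).$$

The limiting chain moves from $\xi_t$ to $\xi_{t+1}=|\xi_t|\zeta$, where $\zeta$ has density $Q(\hat\xi_t,\cdot)$. Each step multiplies by some $DF(x)^{\mathsf T}$. The points $x$ are drawn according to curvature, and need not follow an orbit of $F$.

### 3.2 The power law

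For $q\ge0$, define an operator on $C(\mathbb S^{d-1})$ by
$$\mathcal L_qh(\omega)=\int|\xi|^qh(\hat\xi)\,Q(\omega,\xi)\,d\xi.$$
Let $\rho(q)$ be its spectral radius, and set
$$\kappa=\sup\{q\ge0:\alpha\rho(q)<1\}\in(0,\infty].$$

**Theorem 3 (Power law for PPR).** *Suppose Assumption 1 holds.*

**(i)** *If $\kappa<\infty$, it is the unique positive solution of $\alpha\rho(\kappa)=1$, and*
$$T(R)=R^{-\kappa+o(1)},\qquad\tau(N)=N^{-\kappa/d+o(1)},\qquad\pi_{(N)}=N^{-1-\kappa/d+o(1)}.$$
*If $\kappa=\infty$, all three decay faster than every power.*

**(ii)** *We have $\kappa<\infty$ if and only if some product $DF(x_1)\cdots DF(x_t)$, at arbitrary points, has an eigenvalue of modulus greater than one.*

In particular, one periodic orbit with an expanding multiplier forces a polynomial tail for every damping factor. On the circle, the equation for $\kappa$ is scalar:
$$\alpha\int|\xi|^\kappa Q(1,\xi)\,d\xi=1.\tag{3}$$

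### 3.3 Finite-sample guarantees

**Theorem 4 (Convergence of the computed scores).** *Let $F$ be any smooth map, and draw the samples independently from a density bounded below by $\mu_0>0$.*

**(i)** *Let $\delta\in(0,1)$ and $M\ge8\mu_0^{-1}\tilde N\log(\tilde N/\delta)$. With probability at least $1-\delta$, for every $p>0$,*
$$2T(n)\le\|\pi_{n,M}-\pi\|_1\le\frac{2\alpha}{1-\alpha}T(n/B)+C_pn^{-p}.\tag{4}$$
*The constant $C_p$ depends only on $p,F,\alpha,\mu_0$.*

**(ii)** *If $d=1$, $F$ is analytic, and sampling is uniform, then for each $M\ge\tilde N$, (4) holds with probability at least $1-Ce^{-cn}$. Here $C,c>0$ depend only on $F$.*

**Corollary 4.1.** *Under Assumption 1 with $\kappa<\infty$, on the event (4),*
$$\|\pi_{n,M}-\pi\|_1=\tilde N^{-\kappa/d+o(1)}.$$
*For fixed $\varepsilon\in(0,1)$, the $N$ selected observables miss $\pi$-mass $(1+o(1))\tau(N)$ as $n\to\infty$, uniformly in $N\le\tilde N^{1-\varepsilon}$.*

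The lower bound in (4) holds for every probability vector on $\Lambda_n$, so more data cannot improve the exponent. Also, $M=\tilde N$ is the least sample size at which the regression can have full rank. For this dictionary with uniform sampling, the sampling term in [1, Theorem 4] is at least of order $\tilde N^{3/2}\sqrt{\log\tilde N/M}$. It becomes small only when $M\gg\tilde N^3\log\tilde N$.

### 3.4 Multi-step leakage on the circle

The leakage bound of [1] concerns powers of $|K_{n,M}|$, discounted by $\alpha/r_{\max}$, where $r_{\max}$ is the largest row sum. By Theorem 2 and estimate (9) below, this discount is $O(\tilde N^{-1/2})$. We look for a discount that stays positive as the dictionary grows, using the true Koopman iterates.

All translates $F_\theta=F+\theta$ have the same chain $P$, because translation multiplies $K(k,j)$ by $e(k\theta)$. A guarantee based on $P$ must therefore cover every $\theta$. For $\gamma\in(0,1)$, define
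$$E_\theta^\gamma(S)=\sum_{t\ge1}\gamma^t\operatorname{dist}_{L^\infty}\big(\psi_1\circ F_\theta^t,\ \operatorname{span}\{\psi_j:j\in S\}\big).$$

**Theorem 5 (Sharp discount threshold).** *Let $d=1$, let $F'$ be nowhere zero, and suppose Assumption 1 holds. Then $L>1$ and $\kappa<\infty$.*

**(i)** *We have $\pi(j)=|j|^{-1-\kappa+o(1)}$. For each $\varepsilon\in(0,1)$ and all large $N$,*
$$\{|j|\le N^{1-\varepsilon}\}\subset S_N\subset\{|j|\le N^{1+\varepsilon}\}.$$

**(ii)** *With $b=\log(1/\gamma)/\log L$,*
$$\sup_\theta E_\theta^\gamma(S_N)=N^{-b+o(1)}.$$
*Any translate that fixes a maximizer of $|F'|$ attains this rate.*

Thus $\sup_\theta E_\theta^\gamma(S_N)/\tau(N)$ tends to zero for $\gamma<\gamma_*$ and to infinity for $\gamma>\gamma_*$, where
$$\gamma_*=L^{-\kappa}.$$
Since $Q(1,\cdot)$ is a density on $[-L,L]$, equation (3) gives $\gamma_*<\alpha$.

### 3.5 Sketch of proof for Theorem 3

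For $q>0$ and continuous $h$, set $V(k)=|k|^qh(\hat k)$ and $V(0)=0$. Theorem 2 gives
$$PV(k)=|k|^q\big(\mathcal L_qh(\hat k)+o(1)\big).\tag{5}$$
For $q<\kappa$, a suitable $h$ makes $V$ a Lyapunov function, so $\pi$ has a finite $q$th moment. For $q>\kappa$, we construct $h$ with $\alpha PV\ge V$ at large frequencies. Equation (2) then forces mass at least $cR^{-q}$ beyond radius $R$. Finally, (1) and the growth of $r(k)$ prevent any $N$ observables from holding most of the mass leaving frequencies much larger than $N^{1/d}$.

## 4 A worked example

**Arnold's circle maps.** Let $F_\theta(x)=x+\theta+\frac a{2\pi}\sin2\pi x$ with $0<a<1$, and take seeds $\pm1$. Then $|K(k,j)|=|J_{j-k}(ak)|$, where $J$ is the Bessel function.

Each $\xi\in(1-a,1+a)$ has two preimages under $F'$, at which $F''=\pm2\pi\sqrt{a^2-(\xi-1)^2}$. This verifies Assumption 1(a,b). The alternating series for $J_m(a)$ has strictly decreasing terms, so $J_m(a)\ne0$ for all integers $m$, which gives (c). Hence
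$$\rho(q)=\frac{\int_{-1}^1(1+au)^q(1-u^2)^{-1/4}\,du}{\int_{-1}^1(1-u^2)^{-1/4}\,du},\qquad\rho(2)=1+\frac{2a^2}5.$$
For $a=1/2$ and $\alpha=10/11$, we obtain
$$\kappa=2,\qquad\pi(j)=|j|^{-3+o(1)},\qquad\tau(N)=N^{-2+o(1)},\qquad\gamma_*=4/9.$$

**Equal scores, different leakage.** Keep these parameters and take $\gamma=\alpha$. For $\theta=0$, the leakage is $N^{-b+o(1)}$ with $b=\log1.1/\log1.5\approx0.235$.

If instead the rotation number is Diophantine, $F_\theta$ is smoothly conjugate to a rotation [16]. Each derivative of its iterates is then bounded uniformly in time. By Theorem 5(i), the leakage decays faster than every power of $N$. The two systems have identical scores $\pi$, and the missed mass underestimates the leakage of one and overestimates that of the other.

## 5 Conclusions

For generic smooth torus maps, a Markov product of Jacobians determines how well PPR compresses the Fourier dictionary. Its exponent $\kappa$ governs the missed mass, the ranked scores, and the error of the computed PPR vector. On the circle it also determines the critical leakage discount.

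Our results identify exponents and leave the subpolynomial factors open. Theorems 2 and 3 do not cover maps with identically singular Hessians, such as the standard map. Polynomial and radial dictionaries, and the prediction error of the refitted EDMD model, remain to be studied.

## Appendix A: Proofs

Positive constants $c,C$ may change from line to line.

### A.1 The high-frequency limit

*Goal.* We prove Theorem 2.

*Strategy.* Parseval's identity lets us discard a neighborhood of the critical values. Elsewhere, we apply stationary phase and average the relative phases.

**Lemma 6 (Long jumps).** *If $j\ne0$ and $|j|\ge B|k|$, then $|K(k,j)|\le C_p|j|^{-p}$ for every $p$. If $F$ is analytic, then $|K(k,j)|\le e^{-c|j|}$.*

*Proof.* The phase $(k\cdot F-j\cdot x)/|j|$ has gradient of norm at least $1/2$. Its derivatives of each positive order are periodic and uniformly bounded. Repeated integration by parts gives the first bound.

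In the analytic case, shift the contour to $x-\mathrm it\hat j$. For a small fixed $t>0$, we have $|\operatorname{Im}F|\le\frac34Bt$ there. The integrand then has modulus at most $e^{-\pi t|j|/2}$. ∎

**Lemma 7 (The limiting density).** *Under Assumption 1(a), $W$ is positive and continuous, and $\omega\mapsto Q(\omega,\cdot)$ is continuous in $L^1$. The set $\{Q>0\}$ is open, and $Q$ is continuous on it. The support of $Q(\omega,\cdot)$ is $g_\omega(\mathbb T^d)$.*

*Proof.* The pairs $(\omega,\xi)$ with $\xi$ regular form an open set. On this set the preimages vary smoothly and their number is locally constant. So $w$ is continuous there, and positive exactly when a preimage exists.

For each $\omega$, the critical values are null by Sard's theorem. Moreover, $w$ vanishes for $|\xi|>L$, and change of variables gives
$$\int w^2\,d\xi\le\int\sum_\ell|\det H_\omega(x_\ell)|^{-1}\,d\xi\le1.\tag{6}$$
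If $\omega'\to\omega$, then $w(\omega',\cdot)\to w(\omega,\cdot)$ almost everywhere. By (6) the family is uniformly integrable, so it converges in $L^1$.

Finally, $g_\omega$ is a local diffeomorphism at a dense set of points. This identifies the support and shows that $W>0$. ∎

**Lemma 8 (Phase averaging).** *Let $U\subset\mathbb R^d$ be a ball. As $\lambda\to\infty$ along a sequence, suppose $\Phi^\lambda:U\to\mathbb R^m$ converges locally in $C^1$ to $\Phi$. Suppose $\{\nabla(\nu\cdot\Phi)\in\mathbb Z^d\}$ is null for each nonzero $\nu\in\mathbb Z^m$ with zero sum. For continuous complex functions $A_\ell$ and $\varphi\in C_c(U)$,*
$$\lambda^{-d}\sum_j\varphi(j/\lambda)\Big|\sum_\ell A_\ell(j/\lambda)e\big(\lambda\Phi^\lambda_\ell(j/\lambda)\big)\Big|\longrightarrow\int\varphi\;\mathbb E\Big|\sum_\ell A_\ell Z_\ell\Big|.$$

*Proof.* The function $\varphi(\xi)|\sum_\ell A_\ell(\xi)e(\vartheta_\ell)|$ is a uniform limit of its Fejér means in $\vartheta\in\mathbb T^m$. It is invariant under a common shift of the $\vartheta_\ell$, so only frequencies $\nu$ with zero sum occur. The term $\nu=0$ is a Riemann sum for the claimed limit.

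For each other $\nu$, it remains to show that
$$I_\lambda(h):=\lambda^{-d}\sum_jh(j/\lambda)\,e\big(\lambda\nu\cdot\Phi^\lambda(j/\lambda)\big)\to0\qquad(h\in C_c(U)).$$
Put $v_i=1-e(\partial_i(\nu\cdot\Phi))$. Shifting $j$ by the $i$th unit vector shows that $I_\lambda(hv_i)\to0$ for every $h\in C_c(U)$.

Let $D=\sum_i|v_i|^2$ and $\delta>0$. Apply this fact to $h\bar v_i/(D+\delta)$ and sum over $i$. We obtain $I_\lambda(hD/(D+\delta))\to0$, so
$$\limsup|I_\lambda(h)|\le\int\frac{\delta|h|}{D+\delta}.$$
Since $D>0$ almost everywhere, the right side tends to zero with $\delta$. ∎

*Proof of Theorem 2.* By Lemma 7 and compactness, it suffices to consider sequences with $\lambda=|k|\to\infty$ and $\hat k\to\omega$. Define
$$\mathfrak m_k=\lambda^{-d/2}\sum_j|K(k,j)|\,\delta_{j/\lambda}.$$
Both assertions follow once we show $\int\varphi\,d\mathfrak m_k\to\int\varphi\,w(\omega,\cdot)$.

*Step 1: localization.* By Lemma 6, we may take $\varphi$ compactly supported. For any compact set $E$, Cauchy–Schwarz with (1) and (6) gives
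$$\limsup\mathfrak m_k(E)\le|E|^{1/2},\qquad\int_Ew\le|E|^{1/2}.$$
The critical values of $g_\omega$ form a compact null set, so a small neighborhood of them contributes arbitrarily little. By a partition of unity, we may assume that $\varphi$ is supported in a small ball around a regular value.

*Step 2: stationary phase.* On this ball the preimages $x_\ell(\omega',\xi)$ are smooth for $\omega'$ near $\omega$. Choose lifts and put $\Phi_\ell(\omega',\xi)=\omega'\cdot F(x_\ell)-\xi\cdot x_\ell$. Nondegenerate stationary phase with parameters [17, §7.7] gives, uniformly for $\xi=j/\lambda\in\operatorname{supp}\varphi$,
$$\lambda^{d/2}K(k,j)=\sum_\ell\frac{e\big(\lambda\Phi_\ell(\hat k,\xi)+\sigma_\ell/8\big)}{|\det H_\omega(x_\ell(\omega,\xi))|^{1/2}}+o(1).$$
Here $\sigma_\ell$ is the signature of the Hessian.

*Step 3: averaging.* At $\omega'=\omega$,
$$\nabla_\xi(\nu\cdot\Phi)=-\sum_\ell\nu_\ell x_\ell,\qquad D_\xi^2(\nu\cdot\Phi)=-\sum_\ell\nu_\ell H_\omega(x_\ell)^{-1}.$$
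A smooth map has zero derivative almost everywhere on each of its level sets. Assumption 1(b) therefore makes every level set of this gradient null. Lemma 8 completes the proof. ∎

### A.2 The power law

*Goal.* We prove Theorem 3.

*Strategy.* The limiting chain may be reducible, so its leading eigenfunction may vanish. We first build a substitute that can absorb the error in (5).

For the limiting chain, $\mathcal L_q^t1(\omega)=\mathbb E_\omega|\xi_t|^q$. Hence
$$\rho(q)=\lim_{t\to\infty}\Big(\max_\omega\mathbb E_\omega|\xi_t|^q\Big)^{1/t}.\tag{7}$$
We have $\rho(0)=1$ and $0<\min\mathcal L_q1\le\rho(q)\le L^q$. Hölder's inequality makes $\log\rho$ convex. It follows that $\kappa>0$ and $\alpha\rho(q)<1$ for $q<\kappa$. If $\kappa$ is finite, then $\alpha\rho(\kappa)=1$ and $\alpha\rho(q)>1$ for $q>\kappa$.

**Lemma 9 (Strict subsolution).** *If $\alpha\rho(q)>1$, there is a nonzero continuous $h\ge0$ such that $\alpha\mathcal L_qh>h$ throughout the closed support of $h$.*

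*Proof.* By Lemma 7, we can choose continuous $Q_i\ge0$, compactly supported in $\{Q>0\}$, that increase pointwise to $Q$. Dini's theorem gives $\int Q_i(\omega,\xi)\,d\xi\to1$ uniformly. The corresponding operators $\mathcal L_{q,i}$ therefore converge in norm to $\mathcal L_q$. They are compact by Arzelà–Ascoli, so $\mathcal L_q$ is compact too.

Nonzero spectral points of a compact operator are isolated and persist under small perturbations. Thus some $\mathcal L_{q,i}$ has spectral radius $\beta>1/\alpha$. The Krein–Rutman theorem says that a positive compact operator on $C(\mathbb S^{d-1})$ with spectral radius $\beta>0$ has a nonnegative eigenfunction for $\beta$. Let $h$ be this eigenfunction. Where $h>0$, we have $\alpha\mathcal L_qh\ge\alpha\beta h>h$.

Now let $\omega\in\operatorname{supp}h$ with $h(\omega)=0$. Since $\operatorname{supp}Q_i$ is compact in $\{Q>0\}$, we can choose $\omega'$ near $\omega$ such that $h(\omega')>0$ and
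$$Q_i(\omega',\xi)>0\implies Q(\omega,\xi)>0.$$
Then $\mathcal L_{q,i}h(\omega')>0$ forces $\mathcal L_qh(\omega)>0$. ∎

*Proof of Theorem 3.*

*Step 1: upper bound on $T$.* Let $0<q<\kappa$, and choose $\rho(q)<\beta<1/\alpha$. The continuous function $h=\sum_{t\ge0}\beta^{-t}\mathcal L_q^t1$ satisfies $h\ge1$ and $\mathcal L_qh=\beta(h-1)$. By (5), $PV\le\beta V$ outside a finite set, so $PV\le\beta V+C$ everywhere. Iteration gives
$$sP^tV\le C(1+t)\max(1,\beta)^t.$$
Thus $\sum_j\pi(j)|j|^q<\infty$, and $T(R)\le CR^{-q}$.

*Step 2: lower bound on $T$.* Let $q>\kappa$ and take $h$ from Lemma 9. By (5) and compactness of $\operatorname{supp}h$, there is $R_0$ such that $\alpha PV(k)\ge V(k)$ for $|k|\ge R_0$. For directions outside the support, this holds because $V(k)=0$.

Choose $C_0>0$ bounding $V$ on $\{|k|<R_0\}$, and put $U=(V-C_0)_+$. Then $\alpha PU\ge U$ everywhere, and
$$\alpha PU(k)-U(k)\ge(1-\alpha)C_0\qquad\text{when }U(k)>0.$$
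Fix $k_0$ with $U(k_0)>0$. For $R\ge|k_0|$, test (2) against $U\mathbf 1_{\{|j|\le R\}}$ and drop nonnegative terms. This gives
$$(1-\alpha)C_0\pi(k_0)\le\sum_{|k|\le R}\pi(k)(\alpha PU-U)(k)\le\alpha\sum_{|k|\le R}\sum_{|j|>R}\pi(k)P(k,j)U(j).\tag{8}$$
The terms with $|j|>BR$ total $o(1)$ by Lemma 6. The remaining terms total at most $CR^qT(R)$, since $\alpha\pi P\le\pi$. The left side is positive by Assumption 1(c). Hence $T(R)\ge cR^{-q}$ for all large $R$. Letting $q\to\kappa$ in Steps 1 and 2 proves the assertion for $T$.

*Step 3: ranked scores.* A ball of radius $cN^{1/d}$ contains at most $N$ lattice points, so $\tau(N)\le T(cN^{1/d})$. Conversely, (1) and Theorem 2 give
$$P(k,S_N)\le\sqrt N/r(k)\le\tfrac12\qquad\text{for }|k|>CN^{1/d}.$$
Equation (2) now yields $\tau(N)\ge\frac\alpha2T(CN^{1/d})$. This proves the assertion for $\tau$.

For each $\varepsilon>0$, monotonicity gives
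$$\frac{\tau(N)-\tau(\lceil N^{1+\varepsilon}\rceil)}{N^{1+\varepsilon}}\le\pi_{(N)}\le\frac{2\tau(\lfloor N/2\rfloor)}N.$$
When $\kappa<\infty$, the first numerator is $(1-o(1))\tau(N)$. This completes (i).

*Step 4: finiteness of $\kappa$.* The Berger–Wang theorem [18] states that, for products $G$ of $t$ matrices from a bounded set,
$$\lim_t\sup_G\|G\|^{1/t}=\sup_t\sup_G\operatorname{spr}(G)^{1/t},$$
where $\operatorname{spr}$ denotes spectral radius. If no product of Jacobians has spectral radius above one, (7) gives $\rho(q)\le1$ for all $q$. Hence $\kappa=\infty$.

Conversely, let a product $G$ of transposed Jacobians have spectral radius above one. Split $v=v_++v_-$ along its real spectral subspaces for moduli $>1$ and $\le1$. Define
$$\mathcal C=\{v\ne0:|v_-|\le|v_+|\},\qquad O=\operatorname{int}\mathcal C\cap\{|v|>2\}.$$
A high power of $G$, with $t$ Jacobian factors, maps every unit vector of $\mathcal C$ into $O$. All intermediate vectors are necessarily nonzero.

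By Lemma 7, the limiting chain has a weakly continuous kernel on $\mathbb R^d\setminus\{0\}$. Thus $v\mapsto\mathbb P_v(\xi_i\in O)$ is lower semicontinuous for each $i$. One step from $v$ also charges every neighborhood of every $DF(x)^{\mathsf T}v$. Backward induction along the $t$ factors shows that $\mathbb P_\omega(\xi_t\in O)>0$ for all unit $\omega\in\mathcal C$.

By compactness, these probabilities exceed some $\delta>0$. The Markov property and homogeneity give $\mathbb E_\omega|\xi_{mt}|^q\ge(\delta2^q)^m$. Hence $\rho(q)^t\ge\delta2^q$, and $\kappa<\infty$. ∎

### A.3 Finite-sample extensions

*Goal.* We prove Theorem 4 and Corollary 4.1.

*Strategy.* Rows with $|k|\le n/B$ are fitted almost exactly. The other rows are weighted by their small PPR mass.

*Proof of Theorem 4.* Let $\Psi=(\psi_j(x^{(i)}))_{i,j}$, and let $\sigma$ be the least singular value of $\Psi/\sqrt M$.

Almost surely, no fitted row vanishes. Indeed, a zero row means $\Psi^*y=0$, where $y_i=\psi_k(F(x^{(i)}))$. The equations for $j=0$ and $j=(1,0,\dots,0)$ would then determine the first coordinate of $x^{(1)}$ from the other samples.

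*Step 1: a deterministic bound.* Put
$$\epsilon_n=\max_{|k|\le n/B}\sum_{|j|>n}|K(k,j)|.$$
By Lemma 6, $\epsilon_n$ decays faster than every power, and exponentially if $F$ is analytic. For $|k|\le n/B$, Fourier truncation approximates $\psi_k\circ F$ uniformly within $\epsilon_n$. If $\sigma>0$, least squares changes the truncated coefficients by at most $\epsilon_n/\sigma$ in $\ell^2$. Therefore
$$\|K_{n,M}(k,\cdot)-K(k,\cdot)\|_1\le\Delta_n:=\big(1+\sqrt{\tilde N}/\sigma\big)\epsilon_n.\tag{9}$$
Since $r(k)\ge1$, the normalized rows differ by at most $2\Delta_n$.

Extend $P_{n,M}$ by identity rows outside $\Lambda_n$. The resolvent identity
$$\pi_{n,M}-\pi=\alpha\pi(P_{n,M}-P)(I-\alpha P_{n,M})^{-1}$$
gives
$$\|\pi_{n,M}-\pi\|_1\le\frac{2\alpha}{1-\alpha}\big(\Delta_n+T(n/B)\big).$$
The lower bound in (4) holds because $\pi_{n,M}$ is a probability vector on $\Lambda_n$. It remains to bound $\sigma$ from below.

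*Step 2: smooth maps.* We use the matrix Chernoff inequality [19]. It applies to independent positive semidefinite $m\times m$ matrices of norm at most $R$ whose expected sum has least eigenvalue $u$. Their sum has least eigenvalue at least $u/2$ with probability at least $1-me^{-u/(8R)}$.

For $\Psi^*\Psi$, we have $m=R=\tilde N$ and $u\ge M\mu_0$. Thus $\sigma^2\ge\mu_0/2$ with probability at least $1-\delta$, which proves (i).

*Step 3: analytic circle maps.* Write $m=\tilde N=2n+1$, with $n$ large. If $M\ge m^2$, apply (i) with $\delta=me^{-m/8}$. Otherwise, put $z_i=e(x^{(i)})$ for $i\le m$, and consider the Lagrange polynomials
$$p_i(z)=\prod_{\ell\ne i}\frac{z-z_\ell}{z_i-z_\ell}.$$
For fixed $|z|=1$, the variables $\log|z-z_\ell|$ are independent with mean zero. Their law does not depend on $z$ and has exponential moments near zero. For each $\varepsilon>0$, Chernoff's bound gives
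$$\mathbb P\Big(\Big|\sum_{\ell\ne i}\log|z-z_\ell|\Big|>\varepsilon m\Big)\le2e^{-c_\varepsilon m}.$$
Apply this at each $m$th root of unity and, after conditioning, at $z=z_i$. Outside an event of probability $4m^2e^{-c_\varepsilon m}$, every $p_i$ is bounded by $e^{2\varepsilon m}$ at the roots of unity. Discrete Parseval gives the same bound for the Euclidean norm of its coefficient vector.

These vectors are the columns of the inverse Vandermonde matrix. Up to unimodular row factors, the Vandermonde matrix consists of the first $m$ rows of $\Psi$. Hence $\sigma\ge m^{-3/2}e^{-2\varepsilon m}$. For small enough $\varepsilon$, $\Delta_n$ decays exponentially, which proves (ii). ∎

*Proof of Corollary 4.1.* The first assertion follows from (4) and Theorem 3. The selected set $\widehat S$ maximizes $\pi_{n,M}$-mass, so
$$0\le\pi(S_N)-\pi(\widehat S)\le\|\pi_{n,M}-\pi\|_1.$$
This is negligible compared with $\tau(N)\ge\tilde N^{-(1-\varepsilon)\kappa/d+o(1)}$. ∎

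### A.4 Pointwise scores and leakage

*Goal.* We prove Theorem 5.

*Strategy.* A column version of Theorem 2 gives pointwise comparison functions for $\pi$. Trigonometric approximation then determines the leakage.

By symmetry, $W(1)=W(-1)=:W$ and $\rho(q)=\int|\xi|^qQ(1,\xi)\,d\xi$. The function $F'$ is nonconstant and has a nonzero integer mean. Thus $L>1$, and Theorem 3 gives $\kappa<\infty$.

**Lemma 10 (Column limit).** *Under the hypotheses of Theorem 5, let $q>0$, $u(k)=|k|^{-1-q}$ for $k\ne0$, and $u(0)=0$. Then $(uP)(j)/u(j)\to\rho(q)$ as $|j|\to\infty$.*

*Proof.* By symmetry, take $j>0$ and write $\eta=k/j$. Lemma 6 and Theorem 2 give
$$\frac{(uP)(j)}{u(j)}=\frac{1+o(1)}{W\sqrt j}\sum_{|k|>j/B}|\eta|^{-q-3/2}|K(k,j)|+o(1).$$
Since $F'$ never vanishes, $\mathcal K$ is bounded on $L^2$, and $\sum_k|K(k,j)|^2\le\|\mathcal K\|^2$. By Cauchy–Schwarz, the region $|\eta|>A$ contributes $O(A^{-q-1})$. The same inequality lets us discard small neighborhoods of $\pm1/B$ and of the compact null set where $1/\eta$ is a critical value of $F'$.

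Elsewhere, apply stationary phase locally to $j(\eta F(x)-x)$. The stationary points satisfy $F'(x_\ell)=1/\eta$, and their amplitudes are $j^{-1/2}|\eta F''(x_\ell)|^{-1/2}$. The phases $\Phi_\ell(\eta)=\eta F(x_\ell)-x_\ell$ satisfy
$$\Phi_\ell'=F(x_\ell),\qquad\Phi_\ell''=-\eta^{-3}/F''(x_\ell).$$
Assumption 1(b) therefore permits Lemma 8, now summing over $k$. The limit is
$$W^{-1}\int|\eta|^{-q-2}w(1,1/\eta)\,d\eta=\rho(q).\qquad∎$$

*Proof of Theorem 5.*

*Step 1: pointwise scores.* A summable $z\ge0$ with $z\le\alpha zP$ must vanish, as summing the inequality shows.

For $q>\kappa$, Lemma 10 gives $\alpha uP\ge u$ outside a finite set. By Assumption 1(c), we can choose $c>0$ with $cu\le\pi$ on that set. By (2), $z=(cu-\pi)_+$ satisfies $z\le\alpha zP$. Hence $\pi\ge cu$.

For $0<q<\kappa$, we have $\alpha uP\le u$ outside a finite set, which we enlarge to contain $0$ and the seeds. Choose $C$ with $\pi\le Cu$ at its nonzero points. Set $z=(\pi-Cu)_+$ away from $0$, and $z(0)=0$. Since $P(0,j)=0$ for $j\ne0$, we again have $z\le\alpha zP$. Hence $\pi\le Cu$ away from $0$.

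This proves the pointwise law. Comparing it with $\pi_{(N)}=N^{-1-\kappa+o(1)}$ gives the inclusions in (i).

*Step 2: upper bound on leakage.* Let $a_{t,p}=\|(F_\theta^t)^{(p)}\|_\infty$. We claim that $a_{t,p}\le C_pL^{pt}$, uniformly in $\theta$. This is immediate for $p=1$. For $p\ge2$, the chain rule and induction on $p$ give $a_{t+1,p}\le La_{t,p}+CL^{pt}$. The claim follows because $L^p>L$.

The $p$th derivative of $\psi_1\circ F_\theta^t$ obeys the same bound. Jackson's inequality bounds the uniform distance from $f$ to trigonometric polynomials of degree at most $R$ by $C_pR^{-p}\|f^{(p)}\|_\infty$. For an integer $p>b$, it follows that
$$E_\theta^\gamma(\{|j|\le R\})\le\sum_{t\ge1}\gamma^t\min\{1,C_p(L^t/R)^p\}\le CR^{-b}.$$

*Step 3: lower bound on leakage.* Choose $x_0$ with $|F'(x_0)|=L$, and choose $\theta$ so that $F_\theta$ fixes $x_0$. Its local inverse $G$ satisfies
$$|G(x)-x_0|\le L^{-1}|x-x_0|(1+C|x-x_0|).$$
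Fix $y\ne x_0$ close to $x_0$. The iterates $G^t(y)$ converge geometrically, so the correction factors have bounded product. Thus $|G^t(y)-x_0|\le CL^{-t}$.

The values of $\psi_1\circ F_\theta^t$ at $x_0$ and $G^t(y)$ differ by $\delta=|e(y)-e(x_0)|>0$. A trigonometric polynomial of degree at most $R$ within $\delta/4$ of this function is bounded by $2$. Bernstein's inequality bounds its derivative by $4\pi R$. Such a polynomial can therefore exist only if $\delta/2\le CRL^{-t}$.

The first $t$ for which this fails is $\log R/\log L+O(1)$. That term alone gives $E_\theta^\gamma(\{|j|\le R\})\ge cR^{-b}$. Steps 2 and 3, together with the inclusions in (i), prove (ii). ∎

### A.5 Genericity

*Proof of Proposition 1.* Let $Y$ be a submanifold of the space of tuples $(\omega,x_1,\dots,x_m)$ with distinct $x_\ell$. Define
$$\Gamma_F=(g_\omega(x_\ell),H_\omega(x_\ell))_{\ell\le m}:Y\to(\mathbb R^d\times\operatorname{Sym}_d)^m.$$
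For any submanifold $\mathcal Z$ of the target, $\Gamma_F$ is transverse to $\mathcal Z$ for a residual set of $F$. To see this, cover $Y$ and $\mathcal Z$ by countably many compact pieces. Transversality on each pair of pieces is an open condition. Perturbations by cutoff quadratic polynomials vary the gradients and Hessians at distinct points independently. Finitely many such perturbations therefore give a family that is a submersion near a compact piece of $Y$. By the parametric transversality theorem, almost every member of this family is transverse there. This proves density.

*Part (a).* In each ball of a countable base, fix $d$ distinct points, and let only $\omega$ vary. Prescribing ranks below $d$ for all $d$ Hessians has codimension at least $d$, while $\dim Y=d-1$. Generically, all these strata are missed. Thus every ball contains a nonsingular point for every $\omega$.

*Part (b).* Fix $m$ and $\nu\ne0$, and let the whole tuple vary. Let $\mathcal Z$ consist of tuples with equal gradients, invertible Hessians, and $\sum_\ell\nu_\ell H_\ell^{-1}=0$. This is a submanifold of codimension $(m-1)d+d(d+1)/2$. Hence
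$$\dim Y-\operatorname{codim}\mathcal Z=-\frac{(d-1)(d-2)}2\le0.$$
Generically, its preimage is countable. Taking all $m$ and $\nu$ leaves only countably many exceptional pairs $(\omega,\xi)$.

*Part (c).* Fix a seed $v\ne0$. For each $j$, the condition $K(v,j)\ne0$ is open. Along a perturbation $F+tf$, the derivative of $K(v,j)$ at $t=0$ is $2\pi\mathrm i\int(v\cdot f)\chi$, where $\chi=e(v\cdot F-j\cdot x)$. Since $\int|\chi|^2=1$, this derivative is nonzero for at least one of the choices $v\cdot f=\operatorname{Re}\chi$ and $v\cdot f=\operatorname{Im}\chi$. The condition is therefore dense, and generically every $j$ is reached in one step.

Intersecting these countably many residual sets completes the proof. ∎
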